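# A pairing proof of the validity of the bootstrap test for circular symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze, Lafaye de Micheaux and Meintanis showed that random rotations of the data almost surely reproduce the limit null distribution of their statistic for testing circular symmetry. We give an elementary proof of this theorem under the original assumptions. Two long samples from the same law can be paired off so that most partners are close, and therefore they have nearly the same bootstrap distribution. Averaging over one of the samples gives the result. No limit theorem for triangular arrays is needed, and no bootstrap covariance is computed.

## 1 Introduction

Let $Z,Z_1,Z_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors in $\mathbb C^d$, $d\ge1$. Stacking the real parts above the imaginary parts turns them into random vectors $W,W_1,W_2,\ldots$ in $\mathbb R^{2d}$. Multiplication by $\mathrm e^{\mathrm i\vartheta}$ then corresponds to the orthogonal matrix

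$$
M_\vartheta=\begin{pmatrix}\cos\vartheta\,\mathrm I_d&-\sin\vartheta\,\mathrm I_d\\ \sin\vartheta\,\mathrm I_d&\cos\vartheta\,\mathrm I_d\end{pmatrix},
$$

and *circular symmetry* of $Z$ is the hypothesis

$$
H_0:\quad M_\vartheta W\stackrel{\mathcal D}{=}W\quad\text{for all }\vartheta\in\Theta:=[-\pi,\pi).
$$

Write $\varphi_n$ and $\varphi_{n,\vartheta}$ for the empirical characteristic functions of $W_1,\ldots,W_n$ and of $M_\vartheta W_1,\ldots,M_\vartheta W_n$. Henze, Lafaye de Micheaux and Meintanis [8] test $H_0$ by means of

$$
T_n=n\int_\Theta\int_{\mathbb R^{2d}}|\varphi_n(s)-\varphi_{n,\vartheta}(s)|^2\,w(\|s\|)\,\mathrm ds\,\mathrm d\vartheta .
$$

As in [8], the weight $s\mapsto w(\|s\|)$ is positive, measurable and integrable over $\mathbb R^{2d}$. We impose no further condition on $w$, and no moment or continuity condition on the law of $W$.

Critical values are obtained by rotating each observation through its own uniformly distributed angle. The main theorem of [8] (Theorem 4.4 there, Theorem 3.2 below) justifies this procedure: under $H_0$, and along almost every sample sequence, the resampled process has the same Gaussian limit as the process underlying $T_n$.

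The proof in [8] rests on a central limit theorem for triangular arrays in Hilbert spaces [10, Lemma 4.2]. It first obtains convergence of the bootstrap covariance kernels on a countable dense set and extends it to all arguments. It then checks convergence of the matrix entries of the covariance operators, convergence of their traces, and a Lindeberg condition. We replace all of these steps, together with the theorem from [10], by a count of points in cubes and the additivity of variances.

Randomization tests of invariance have a long history; see [9] and [12], and [7] for reflected symmetry. Hoeffding's criterion [9] and Dobler's theorem on randomized empirical processes [5] give convergence of conditional laws in probability, whereas the assertion here is an almost sure one. Exactness of the level in finite samples, which is a different question, is treated in [2].

**Remark 1.1.** Two known ideas enter our proof. Comparing sums of independent centred terms by coupling them term by term is the method of Mallows [11] and of Bickel and Freedman [1]; see also [4] for degenerate $U$-statistics. Reordering an auxiliary i.i.d. sample, so as to relate a randomization distribution to an unconditional one, is a device used by Chung and Romano [3, Section 5.3] for permutation tests. Our contribution is to combine these ideas so that the almost sure statement follows directly from the unconditional one.

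**Remark 1.2.** Apart from basic integration theory, we use the strong law of large numbers for relative frequencies and the following standard criterion [6, Theorem 11.3.3]. Random elements $U_n$ of a separable metric space converge in distribution to $U$ if and only if $\mathbb Ef(U_n)\to\mathbb Ef(U)$ for every bounded real function $f$ with Lipschitz constant at most $1$. We call such an $f$ a *test function*. The limit in the main theorem is the one supplied by the ordinary i.i.d. central limit theorem in Hilbert space. For completeness, we also derive that theorem from its finite-dimensional version and the spectral theorem for compact operators.

Section 2 records three elementary facts. Section 3 recalls the limit null distribution and proves the main theorem.

## 2 The role of the weight function and of the rotations

Let $\mathbb H$ be the real separable Hilbert space $L^2(\mathbb R^{2d}\times\Theta,\;w(\|s\|)\,\mathrm ds\,\mathrm d\vartheta)$. Following [8], put $\mathrm{CS}^+(u):=\cos u+\sin u$ and

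$$
\ell(x,s,\vartheta):=\mathrm{CS}^+(s^\top x)-\mathrm{CS}^+(s^\top M_\vartheta x),\qquad x,s\in\mathbb R^{2d},\ \vartheta\in\Theta .
$$

We write $L(x):=\ell(x,\cdot,\cdot)\in\mathbb H$ and

$$
V_n:=\frac1{\sqrt n}\sum_{j=1}^nL(W_j).
$$

If $\varphi_n-\varphi_{n,\vartheta}=a+\mathrm ib$ with real $a$ and $b$, then $V_n=\sqrt n\,(a+b)$. Since $ab$ is odd in $s$, we have $T_n=\|V_n\|_{\mathbb H}^2$.

The first fact is that an integrable weight makes $L$ bounded and uniformly continuous. From $\mathrm{CS}^+(u)=\sqrt2\sin(u+\pi/4)$ and the orthogonality of $M_\vartheta$ we get $|\ell(x,s,\vartheta)-\ell(y,s,\vartheta)|\le2\sqrt2\min(2,\|s\|\,\|x-y\|)$. Hence

$$
\|L(x)-L(y)\|_{\mathbb H}^2\le\rho(\|x-y\|),\qquad
\rho(\delta):=16\pi\int_{\mathbb R^{2d}}\min(4,\delta^2\|s\|^2)\,w(\|s\|)\,\mathrm ds. \tag{1}
$$

The function $\rho$ is nondecreasing and bounded by $c:=64\pi\int w(\|s\|)\,\mathrm ds$. By dominated convergence, $\rho(\delta)\to0$ as $\delta\to0$. Since $L(0)=0$, we also have $\|L(x)\|^2_{\mathbb H}\le c$.

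The second fact is that a random rotation centres $L$. Let $\Phi,\Phi_1,\Phi_2,\ldots$ be i.i.d., uniform on $\Theta$, and independent of $W,W_1,W_2,\ldots$. The matrix $M_\vartheta M_\Phi=M_{\vartheta+\Phi}$ has the same law as $M_\Phi$, so the two terms of $\ell(M_\Phi x,s,\vartheta)$ have equal expectations. Thus

$$
\mathbb E\,L(M_\Phi x)=0\qquad\text{for every }x\in\mathbb R^{2d}. \tag{2}
$$

The third fact is the additivity of variances. If $\xi_1,\ldots,\xi_n$ are independent, bounded and centred random elements of $\mathbb H$, then $\mathbb E\langle\xi_j,\xi_k\rangle_{\mathbb H}=0$ for $j\ne k$, and so

$$
\mathbb E\Big\|\frac1{\sqrt n}\sum_{j=1}^n\xi_j\Big\|_{\mathbb H}^2=\frac1n\sum_{j=1}^n\mathbb E\|\xi_j\|_{\mathbb H}^2. \tag{3}
$$

## 3 Asymptotic results

We begin with the unconditional limit, which is Theorem 4.2 of [8]. It is a direct instance of the classical central limit theorem for i.i.d. elements of $\mathbb H$, and the proof we include is the textbook one.

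**Theorem 3.1.** *Under $H_0$ we have $V_n\xrightarrow{\mathcal D}V$, where $V$ is a centred Gaussian element of $\mathbb H$ with covariance kernel $K(s,\vartheta;t,\eta)=\mathbb E[\ell(W,s,\vartheta)\,\ell(W,t,\eta)]$.*

**Proof.** Under $H_0$, $L(W)$ is centred. Its covariance operator has the square integrable kernel $K$, so it is compact as well as self-adjoint and nonnegative. Choose an orthonormal basis $(e_i)$ of eigenvectors, with eigenvalues $\lambda_i$. Then $\sum_i\lambda_i=\mathbb E\|L(W)\|_{\mathbb H}^2\le c$. With i.i.d. standard normal $N_i$, the series $V:=\sum_i\sqrt{\lambda_i}N_ie_i$ therefore defines a centred Gaussian element with kernel $K$.

Let $\Pi_k$ be the orthogonal projection onto the span of $e_1,\ldots,e_k$. The central limit theorem in $\mathbb R^k$ gives $\Pi_kV_n\xrightarrow{\mathcal D}\Pi_kV$. By (3) and the definition of $V$,

$$
\mathbb E\|V_n-\Pi_kV_n\|_{\mathbb H}^2=\sum_{i>k}\lambda_i=\mathbb E\|V-\Pi_kV\|_{\mathbb H}^2 .
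$$

Hence $\limsup_n|\mathbb Ef(V_n)-\mathbb Ef(V)|\le2(\sum_{i>k}\lambda_i)^{1/2}$ for every test function $f$. Let $k\to\infty$. ∎

We now turn to the bootstrap. For a fixed sequence $\mathbf x=(x_1,x_2,\ldots)$ in $\mathbb R^{2d}$, the resampled process and the resampled statistic are

$$
V_n^*(\mathbf x):=\frac1{\sqrt n}\sum_{j=1}^nL(M_{\Phi_j}x_j),\qquad T_n^*(\mathbf x):=\|V_n^*(\mathbf x)\|_{\mathbb H}^2 .
$$

Here only the angles are random.

**Theorem 3.2** ([8, Theorem 4.4])**.** *Under $H_0$, almost every realization $\mathbf x$ of $\mathbf W:=(W_1,W_2,\ldots)$ satisfies*

$$
V_n^*(\mathbf x)\xrightarrow{\mathcal D}V\qquad\text{and}\qquad T_n^*(\mathbf x)\xrightarrow{\mathcal D}\|V\|_{\mathbb H}^2\qquad(n\to\infty),
$$

*with $V$ as in Theorem 3.1.*

**Proof.** For each integer $m\ge1$, fix a partition $\mathcal Q_m$ of $\mathbb R^{2d}$ into half-open cubes of diameter $1/m$. Let $p_n(\mathbf x,Q)$ be the proportion of indices $j\le n$ with $x_j\in Q$. Call $\mathbf x$ *typical* if $p_n(\mathbf x,Q)\to\mathbb P(W\in Q)$ for each of the countably many cubes $Q\in\bigcup_m\mathcal Q_m$. By the strong law of large numbers, $\mathbf W$ is almost surely typical. We prove the assertion for every typical $\mathbf x$.

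Fix a test function $f$ on $\mathbb H$, and put

$$
g_n(\mathbf x):=\mathbb Ef(V_n^*(\mathbf x)).
$$

This is a continuous function of $x_1,\ldots,x_n$, bounded by $\sup|f|$. It is symmetric in these arguments, because the angles are i.i.d.

*Step 1: pairing.* We claim that

$$
g_n(\mathbf x)-g_n(\mathbf y)\to0\qquad\text{whenever $\mathbf x$ and $\mathbf y$ are typical.} \tag{4}
$$

Fix $m$. Pair off $x_1,\ldots,x_n$ with $y_1,\ldots,y_n$ by forming as many pairs as possible inside each cube of $\mathcal Q_m$, and then pairing the leftover points arbitrarily. The proportion of leftover pairs is

$$
r_n=1-\sum_{Q\in\mathcal Q_m}\min\{p_n(\mathbf x,Q),\,p_n(\mathbf y,Q)\}\ \ge 0 .
$$

Each minimum tends to $\mathbb P(W\in Q)$, and these limits sum to $1$. By Fatou's lemma, $r_n\to0$.

Write the pairs as $(x_j,y_{\sigma(j)})$, where $\sigma$ is a permutation of $\{1,\ldots,n\}$, and rotate both members of the $j$th pair through the same angle $\Phi_j$. The differences

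$$
\xi_j:=L(M_{\Phi_j}x_j)-L(M_{\Phi_j}y_{\sigma(j)}),\qquad j=1,\ldots,n,
$$

are independent, and they are centred by (2). Since rotations preserve distances, (1) bounds $\|\xi_j\|_{\mathbb H}^2$ by $\rho(1/m)$ for a pair inside a cube, and by $c$ for a leftover pair. By symmetry, reordering $y_1,\ldots,y_n$ does not change $g_n(\mathbf y)$. The Lipschitz property of $f$, the Cauchy–Schwarz inequality and (3) therefore give

$$
|g_n(\mathbf x)-g_n(\mathbf y)|^2\le\mathbb E\Big\|\frac1{\sqrt n}\sum_{j=1}^n\xi_j\Big\|_{\mathbb H}^2=\frac1n\sum_{j=1}^n\mathbb E\|\xi_j\|_{\mathbb H}^2\le\rho(1/m)+c\,r_n .
$$

Letting first $n\to\infty$ and then $m\to\infty$ proves (4).

*Step 2: averaging.* Under $H_0$, the vectors $M_{\Phi_j}W_j$ are i.i.d. copies of $W$. Hence $\mathbb E\,g_n(\mathbf W)=\mathbb Ef(V_n)$ by Fubini's theorem. For typical $\mathbf x$ it follows that

$$
\mathbb Ef(V_n^*(\mathbf x))-\mathbb Ef(V_n)=\mathbb E\big[g_n(\mathbf x)-g_n(\mathbf W)\big]\longrightarrow0, \tag{5}
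$$

because the integrand is bounded by $2\sup|f|$ and, by (4), tends to $0$ almost surely.

Theorem 3.1 now yields $\mathbb Ef(V_n^*(\mathbf x))\to\mathbb Ef(V)$. The set of typical sequences does not depend on $f$, so $V_n^*(\mathbf x)\xrightarrow{\mathcal D}V$ for every typical $\mathbf x$. The assertion on $T_n^*(\mathbf x)$ follows from the continuity of $\|\cdot\|_{\mathbb H}^2$. ∎

**Remark 3.3.** Relation (5) says that the bootstrap law approximates the actual law of $V_n$, and it was obtained without any central limit theorem. Theorem 3.1 serves only to supply the common limit. The proof also identifies a set of good sample sequences, namely the typical ones, and this set is the same for all weight functions.

**Remark 3.4.** Step 1 does not use $H_0$. For an arbitrary law of $W$, the vectors $M_{\Phi_j}W_j$ in Step 2 are i.i.d. copies of the circularly symmetric vector $M_\Phi W$. Theorem 3.2 thus remains true under every alternative, with $W$ replaced by $M_\Phi W$ in the kernel $K$.
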